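# Optimal finite representations of multivariate stochastic preferences up to a tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate stochastic benchmarking constraint imposes a risk inequality for each of infinitely many scalarization vectors. Noyan and Rudolf showed that finitely many vectors suffice if the probability space is finite, the scalarization is min-biaffine, the scalarization set is a polytope, and the risk measure is finitely representable. We show that these four assumptions can be removed when a tolerance $\epsilon$ is allowed, and we find the optimal worst-case order of the number of vectors. We assume that the scalarization set is compact and convex, of fixed dimension $k$, and that the scalarized outcomes are concave in the scalarization vector, uniformly bounded, and uniformly Lipschitz. For second-order stochastic dominance, with the tolerance applied to expected shortfalls, the order is $\epsilon^{-k(k+1)/(2k+1)}$. The exponent is $(k+1)/2$ if the tolerance is a shift of the outcome. It is $2k/3$ if one set must serve all spectral risk measures with bounded spectra, with the tolerance scaled by the supremum of the spectrum. The vectors depend on the benchmark but not on the decision. The lower bounds already hold for linear scalarizations in finite probability spaces.

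**Keywords:** stochastic programming; multicriteria; stochastic dominance; conditional value-at-risk; coherent risk measures; finite representation

---

## 1. Introduction

A decision with several uncertain outcomes is often judged against a benchmark. When the relative importance of the criteria is in dispute, a standard approach is to fix a set $C$ of scalarization vectors and to require that the scalarized outcome be preferable to the scalarized benchmark for every $c\in C$. The scalar comparison is usually based on second-order stochastic dominance (SSD), as in Dentcheva and Ruszczyński (2009), or on a coherent risk measure such as conditional value-at-risk (CVaR), as in Noyan and Rudolf (2013). The resulting optimization problems have infinitely many constraints.

Finite representation theorems replace $C$ by a finite subset that does not depend on the decision. For linear scalarizations they were proved by Homem-de-Mello and Mehrotra (2009) for SSD, and by Noyan and Rudolf (2013) for finitely representable risk measures. The closest work to ours is Noyan and Rudolf (2018; Theorem 3.1 and Corollary 3.1 in the 2016 manuscript), which extends both results to minima of finitely many biaffine functions. That theorem provides a set for a given finitely representable risk measure, a set for all CVaR levels (and hence for SSD), and a set for all spectral risk measures. These sets are projections of vertex sets of polyhedra that grow with the number of scenarios, and the theorem needs this number to be finite.

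General distributions have been handled by sampling (Hu et al., 2012), and recent work gains tractability by relaxing the multivariate order itself (Light, 2026). We keep the distribution and the order, and ask how many scalarization vectors are needed to enforce the constraint up to a tolerance $\epsilon$. Some tolerance is unavoidable for general distributions (Example 3.1).

Two classical bounds are available for bounded outcomes that are concave and Lipschitz in $c$, when $C$ has dimension $k$. A grid uses $O(\epsilon^{-k})$ vectors. The polyhedral approximation theorem of Dudley (1974) and Bronshtein and Ivanov (1975) gives $O(\epsilon^{-k/2})$ vectors for a single risk measure. Applied to the expected shortfall as a function of both $c$ and the threshold, it gives $O(\epsilon^{-(k+1)/2})$ vectors for SSD.

Our main result is that the correct exponent for SSD, with the tolerance applied to expected shortfalls, is
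$$\frac{k(k+1)}{2k+1}.$$
For two criteria with normalized weights this is $2/3$, where both classical bounds give $1$. For four criteria it is $12/7$, where they give $3$ and $2$. We also find the sharp exponent $(k+1)/2$ for SSD up to a shift, and the sharp exponent $2k/3$ for all spectral risk measures at once, with the tolerance scaled by the supremum of the spectrum. We have not found these three sharp bounds in the literature. They contain no logarithmic factors and do not depend on the number of scenarios or of biaffine pieces. For completeness we include the classical exponents $k/2$ and $k$. Our upper bounds are existence results, and we make no claim about the time needed to compute the sets.

The proofs borrow several ideas. We use the parametrization of Minty (1962) as a functional form of Dudley's construction, the regions of Macbeath (1952), and random sampling followed by corrections as in Rogers (1957). From Arya et al. (2023a; 2023b) we take the principle that small caps of a convex body correspond to large regions in its polar. The new ingredient is Lemma 4.1, which is specific to shortfall functions: a sublevel set that is long in the threshold direction must also be wide in the scalarization directions. Approximation of zonoids by zonotopes (see Siegel, 2023) concerns a different question, since in our terms it reduces the number of scenarios.

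Section 2 collects definitions and three geometric lemmas. Section 3 states the results and their consequences for optimization. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2. Preliminaries

Larger outcomes are preferred. The probability space $(\Omega,\mathcal F,\mathcal P)$ is arbitrary, and $\mathcal V$ is its set of bounded random variables. We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean, $B_r$ is the closed ball of radius $r$ about the origin of $\mathbb R^k$, and $\operatorname{vol}$ is Lebesgue measure in the ambient dimension. Constants hidden by $O(\cdot)$ and $\asymp$ depend only on $k$.

### 2.1 Coherent risk measures

A functional $\rho:\mathcal V\to\mathbb R$ is *coherent* if it is monotone, superadditive, positively homogeneous and translation equivariant. Its negative is then a coherent risk measure (Artzner et al., 1999). If $V(c)$ is concave and $1$-Lipschitz in $c$ at every $\omega\in\Omega$, then so is $\rho(V(c))$.

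For $\alpha\in(0,1]$ let $L_\alpha(V)=\alpha\operatorname{CVaR}_\alpha(V)$, and let $\operatorname{VaR}_t(V)$ be the $t$-quantile of $V$. We use the standard identities (Rockafellar and Uryasev, 2002; Ogryczak and Ruszczyński, 2002)
$$L_\alpha(V)=\max_{\eta\in\mathbb R}\{\alpha\eta-\mathbb E[\eta-V]_+\}=\int_0^\alpha \operatorname{VaR}_t(V)\,dt=\min\{\mathbb E(QV): 0\le Q\le 1,\ \mathbb EQ=\alpha\}.\tag{1}$$
A feasible $Q$ attains the minimum if, for some $\eta$, it equals $1$ on $\{V<\eta\}$ and $0$ on $\{V>\eta\}$. The value $\operatorname{CVaR}_\alpha(V)$ is nondecreasing in $\alpha$.

A *spectral* functional has the form $\rho_\nu=\int\operatorname{CVaR}_\alpha\,\nu(d\alpha)$ for a probability measure $\nu$ on $(0,1]$. The supremum of its spectrum is $\theta(\nu)=\int\alpha^{-1}\nu(d\alpha)\ge1$. A functional is *finitely representable* if it is a minimum of finitely many $\rho_\nu$ with finitely supported $\nu$.

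### 2.2 Univariate stochastic dominance

We write $V\succeq_{(2)}W$ if $\mathbb E[\eta-V]_+\le\mathbb E[\eta-W]_+$ for all $\eta$. We have $\mathbb E[\eta-V]_+=\sup_{\alpha\in(0,1]}\{\alpha\eta-L_\alpha(V)\}$. Together with (1), this shows that for every $\epsilon\ge0$
$$\mathbb E[\eta-V]_+\le\mathbb E[\eta-W]_++\epsilon\ \ \forall\eta\quad\Longleftrightarrow\quad L_\alpha(V)\ge L_\alpha(W)-\epsilon\ \ \forall\alpha.\tag{2}$$

### 2.3 Geometric preliminaries

An *$h$-net* of a set is a subset that has a point within distance $h$ of every point of the set. Each subset of $B_r$ has an $h$-net with at most $(1+2r/h)^k$ points.

A concave $1$-Lipschitz function $f$ on a compact convex set $C\subset\mathbb R^k$ has the concave $1$-Lipschitz extension
$$c\mapsto\sup_{c'\in C}\{f(c')-\|c-c'\|\}\tag{3}$$
to $\mathbb R^k$. In particular, $f$ has a supergradient in $B_1$ at every point of $C$.

Let $m:\mathbb R^k\to\mathbb R$ be convex and $4$-Lipschitz. Its *proximal map* is $J(w)=\arg\min_c\{m(c)+\frac12\|c-w\|^2\}$, so $c=J(w)$ if and only if $w-c\in\partial m(c)$. Thus $J$ is onto, and $\|J(w)-w\|\le4$. By monotonicity of $\partial m$, both $J$ and $w\mapsto w-J(w)$ are $1$-Lipschitz.

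**Lemma 2.1** *Let $u:\mathbb R^k\to\mathbb R$ and $\lambda m-u$ be convex, where $\lambda>0$. Let $c_0$ be a local minimizer of $u+\beta\|\cdot-c_1\|$, where $\beta\ge0$ and $c_1\in\mathbb R^k$. Then there is a point $w_0$ with $J(w_0)=c_0$ such that*
$$u(J(w))\le u(c_0)+\beta\|w-w_0\|+\lambda\|w-w_0\|^2\quad\text{for all }w.$$

*Proof.* By optimality there is $\gamma\in\partial u(c_0)$ with $\|\gamma\|\le\beta$. Choose $\gamma'\in\partial(\lambda m-u)(c_0)$. Then $\xi_0=(\gamma+\gamma')/\lambda\in\partial m(c_0)$, and we set $w_0=c_0+\xi_0$. For $c=J(w)$ and $\xi=w-c\in\partial m(c)$, the subgradient inequalities for $m$ at $c$ and for $\lambda m-u$ at $c_0$ give
$$u(c)-u(c_0)\le(\lambda\xi-\gamma')^\top(c-c_0)=\gamma^\top(c-c_0)+\lambda(\xi-\xi_0)^\top(c-c_0).$$
Both $\|c-c_0\|$ and $\|\xi-\xi_0\|$ are at most $\|w-w_0\|$. □

The next lemma is a functional version of the standard properties of Macbeath regions.

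**Lemma 2.2** *Let $G:\mathbb R^n\to\mathbb R$ be convex, and define*
$$H(s)=\sup_z\{s^\top z-G(z)\},\qquad e(z,s)=G(z)+H(s)-s^\top z\ge0.$$
*Fix $\epsilon>0$ and $s$, and suppose that $K=\{z:e(z,s)\le\epsilon\}$ is nonempty and compact. Then $\operatorname{vol}K>0$, and there is a compact set $U\ni s$ with $\operatorname{vol}U\ge(\epsilon/2)^n/((n!)^2\operatorname{vol}K)$ such that*
$$e(z,s')\le\tfrac32e(z,s)+\tfrac\epsilon2,\qquad e(z,s)\le2e(z,s')+\epsilon\qquad\text{for all }z\in\mathbb R^n,\ s'\in U.\tag{4}$$
*In particular, $H$ is finite on $U$.*

*Proof.* The function $e(\cdot,s)$ vanishes at some $z^*$, which is interior to $K$. Set
$$W=\{y:y^\top(z-z')\le\epsilon\text{ for all }z,z'\in K\},\qquad U=s+\tfrac12W.$$
Let $y\in W$. Every $z\notin K$ has the form $z^*+\lambda(z'-z^*)$ with $\lambda>1$ and $e(z',s)=\epsilon$. By convexity, $e(z,s)\ge\lambda\epsilon\ge y^\top(z-z^*)$. It follows that
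$$H(s+y)-H(s)=\sup_z\{y^\top z-e(z,s)\}\le\max_{z\in K}y^\top z.$$
Adding the same inequality for $-y$ gives $H(s+y)+H(s-y)-2H(s)\le\epsilon$. Since $e\ge0$, we obtain $e(z,s\pm y)\le2e(z,s)+\epsilon$ for every $z$. For $s'=s+y/2$, the two inequalities in (4) follow from the convexity of $e(z,\cdot)$ and the identities $s'=\frac12s+\frac12(s+y)$ and $s=\frac23s'+\frac13(s-y)$.

For the volume bound, let $z_0,\dots,z_n$ be the vertices of a simplex of maximum volume in $K$, and let $M$ be the matrix with columns $z_i-z_0$. By Cramer's rule, $K\subset z_0+M[-1,1]^n$. Hence $W$ contains $\{y:\|M^\top y\|_1\le\epsilon/2\}$, which has volume $\epsilon^n/(n!\,|\det M|)$. Finally, $|\det M|\le n!\operatorname{vol}K$. □

**Lemma 2.3** *Let $A_1,\dots,A_I\subset B_8$ be measurable sets with volumes $a_i>0$. Suppose that $\sum_ia_i^{-\beta}\le\Lambda$, where $\beta\in[1,2]$ and $\Lambda\ge1$. Then some set of $O(\Lambda^{1/(1+\beta)})$ points meets every $A_i$.*

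*Proof.* Draw $N=\lceil\Lambda^{1/(1+\beta)}\rceil$ independent uniform points from $B_8$, and let $v=\operatorname{vol}B_8$. They all miss $A_i$ with probability at most $\exp(-Na_i/v)\le(v/(Na_i))^\beta$. The expected number of missed sets is therefore at most $v^\beta\Lambda N^{-\beta}\le v^\beta N$. Fix a sample that misses no more sets than this, and add one point from each missed set. □

## 3. Finite Representations of Multivariate Preference Relations

### 3.1 Test sets

Let $C\subset\mathbb R^d$ be a compact convex set of dimension $k\ge1$. Let $\varphi:C\times\mathbb R^d\to\mathbb R$ be concave in its first variable and Borel measurable in its second. We call a random vector $\mathbf X$ *$R$-regular* if, everywhere on $\Omega$ and for all $c,c'\in C$,
$$|\varphi(c,\mathbf X)|\le R,\qquad|\varphi(c,\mathbf X)-\varphi(c',\mathbf X)|\le R\,\frac{\|c-c'\|}{\operatorname{diam}C}.$$
We call it *regular* if this holds for some $R$. If $\varphi$ is min-biaffine, every bounded random vector is regular. In that case $R$ can be chosen from $C$, the range of $\mathbf X$, and the size of the coefficients of the biaffine pieces.

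Given a regular benchmark $\mathbf Y$, put
$$\Delta_\rho(c,\mathbf X)=\rho(\varphi(c,\mathbf X))-\rho(\varphi(c,\mathbf Y)).$$
The benchmarking constraint requires $\Delta_\rho(c,\mathbf X)\ge0$ for all $c\in C$.

**Definition 3.1** *Let $\mathcal R$ be a family of pairs $(\rho,\theta)$, with $\rho$ coherent and $\theta\ge1$. A finite nonempty set $S\subset C$ is an* $\epsilon$-test set *for $\mathcal R$ against a class of regular random vectors if*
$$\min_{c\in S}\Delta_\rho(c,\mathbf X)\le\min_{c\in C}\Delta_\rho(c,\mathbf X)+\theta\epsilon$$
*for all $(\rho,\theta)\in\mathcal R$ and all $\mathbf X$ in the class.*

In particular, a constraint that holds on $S$ is violated by at most $\theta\epsilon$ on $C$. Table 1 lists the families that we study.

| $j$ | Functionals $\rho$ in $\mathcal R_j$ | $\theta$ | Exponent $\kappa_j$ |
|---|---|---|---|
| 1 | one given coherent functional | $1$ | $k/2$ |
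| 2 | $\operatorname{CVaR}_\alpha$ for all $\alpha\in(0,1]$ | $1/\alpha$ | $k(k+1)/(2k+1)$ |
| 3 | $\operatorname{CVaR}_\alpha$ for all $\alpha\in(0,1]$ | $1$ | $(k+1)/2$ |
| 4 | all spectral $\rho_\nu$ with $\theta(\nu)<\infty$ | $\theta(\nu)$ | $2k/3$ |
| 5 | all coherent functionals | $1$ | $k$ |

Table 1: Families of functionals and their optimal exponents

**Example 3.1** Let $C$ be the unit simplex of $\mathbb R^2$, let $\varphi(c,x)=c^\top x$, and let $\mathbf Y$ be uniform on the unit disk. Then $\operatorname{CVaR}_{1/2}(c^\top\mathbf Y)=-b\|c\|$ for some $b>0$. Given a finite $S\subset C$, choose $c^*\in C\setminus S$. For small $\delta>0$, the constant outcome $-bc^*/\|c^*\|-(\delta,\delta)$ satisfies the constraint on $S$ and violates it at $c^*$. Hence no finite set is exact.

### 3.2 Finiteness results

**Theorem 3.1** *Let $\mathbf Y$ be $R$-regular, let $0<\epsilon\le R$, and let $j\in[5]$. There is a constant $b_k$, depending only on $k$, with the following properties.*

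*(i) The family $\mathcal R_j$ has an $\epsilon$-test set against all $R$-regular random vectors with at most $b_k(R/\epsilon)^{\kappa_j}$ elements.*

*(ii) If $C$ is a polytope with $F$ nonempty faces, then $\mathcal R_j$ has an $\epsilon$-test set against all regular random vectors with at most $Fb_k(R/\epsilon)^{\kappa_j}$ elements.*

Part (ii) covers the setting of Noyan and Rudolf (2018), where every random vector is regular. There one can use either their exact set or ours, whichever is smaller. The next theorem shows that none of the exponents can be lowered, even in that setting.

**Theorem 3.2** *Let $\varphi(c,x)=c^\top x$, and let $C$ be a $k$-dimensional compact convex subset of the unit simplex of $\mathbb R^d$. For $j=1$ take the given functional to be $\operatorname{CVaR}_{1/2}$. There are $b,\epsilon_0>0$, depending only on $C$, such that for each $j\in[5]$ and $0<\epsilon\le\epsilon_0$ some benchmark $\mathbf Y:\Omega\to[-1,1]^d$ on a finite probability space has the following property.*

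*For every $S\subset C$ with $|S|<b\epsilon^{-\kappa_j}$, there are $(\rho,\theta)\in\mathcal R_j$ and $\mathbf X:\Omega\to[-1,1]^d$ such that*
$$\Delta_\rho(c,\mathbf X)\ge0\ \text{ for all }c\in S,\qquad\min_{c\in C}\Delta_\rho(c,\mathbf X)<-\theta\epsilon.$$
*The functional $\rho$ is finitely representable, and the scenarios are equally likely unless $j=3$. For $j\in\{2,3\}$ we can also require $c^\top\mathbf X\succeq_{(2)}c^\top\mathbf Y$ for all $c\in S$.*

The random vectors in this theorem are $\sqrt{2d}$-regular, so it matches Theorem 3.1(i). By (2), the two theorems also settle the SSD case.

**Corollary 3.1** *Let $S$ be a set given by Theorem 3.1, and let $\mathbf X$ belong to the corresponding class. Suppose that $\varphi(c,\mathbf X)\succeq_{(2)}\varphi(c,\mathbf Y)$ for all $c\in S$.*

*(i) If $j=2$, then $\mathbb E[\eta-\varphi(c,\mathbf X)]_+\le\mathbb E[\eta-\varphi(c,\mathbf Y)]_++\epsilon$ for all $c\in C$ and $\eta\in\mathbb R$.*

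*(ii) If $j=3$, then $\varphi(c,\mathbf X)+\epsilon\succeq_{(2)}\varphi(c,\mathbf Y)$ for all $c\in C$.*

*In the worst case, neither guarantee can be achieved with $o(\epsilon^{-\kappa_j})$ vectors.*

For $j=3$, Definition 3.1 also gives a sufficient condition for exact dominance. If $\varphi(c,\mathbf X)\succeq_{(2)}\varphi(c,\mathbf Y)+\epsilon$ on $S$, then $\varphi(c,\mathbf X)\succeq_{(2)}\varphi(c,\mathbf Y)$ on all of $C$.

### 3.3 Optimization models

Consider decisions $\zeta$ in a convex set $Z$, with outcomes $\mathbf X(\zeta)$ such that $\varphi(c,\mathbf X(\zeta))$ is concave in $\zeta$. Let $f$ be a concave objective whose values lie in an interval of length $\Gamma$. Fix $\mathcal R'\subset\mathcal R_j$. For $S\subset C$, let $v(S)$ be the supremum of $f(\zeta)$ subject to $\Delta_\rho(c,\mathbf X(\zeta))\ge0$ for all $c\in S$ and $(\rho,\theta)\in\mathcal R'$.

**Proposition 3.1** *Let $S$ be an $\epsilon$-test set for $\mathcal R_j$ against the outcomes $\mathbf X(\zeta)$. Suppose that some $\bar\zeta\in Z$ and $\delta>0$ satisfy $\Delta_\rho(c,\mathbf X(\bar\zeta))\ge\theta\delta$ for all $c\in C$ and $(\rho,\theta)\in\mathcal R'$. Then $v(C)\le v(S)\le v(C)+\Gamma\epsilon/(\delta+\epsilon)$.*

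*Proof.* If $\zeta$ is feasible for $S$, then $\Delta_\rho(c,\mathbf X(\zeta))\ge-\theta\epsilon$ on $C$. By concavity, $(\delta\zeta+\epsilon\bar\zeta)/(\delta+\epsilon)$ is feasible for $C$, and its objective value is at least $f(\zeta)-\Gamma\epsilon/(\delta+\epsilon)$. □

For SSD constraints one takes $\mathcal R'=\mathcal R_3$. The assumption then says that some decision dominates the benchmark shifted by $\delta$.

## 4. Upper Bounds

### 4.1 Reduction to a statement about the benchmark

Identify the affine hull of $C$ with $\mathbb R^k$, with the origin in $C$. Divide distances by $\operatorname{diam}C$, and divide $\varphi$ and $\epsilon$ by $R$. We may then assume that $C\subset B_1$, that $0<\epsilon\le1$, and that $V(c)=\varphi(c,\mathbf Y)$ satisfies the hypotheses below.

**Proposition 4.1** *Let $C\subset B_1$ be a nonempty compact convex set, possibly of dimension less than $k$. Let $V(c)\in\mathcal V$ satisfy $|V(c)|\le1$ and be concave and $1$-Lipschitz in $c\in C$. For $\epsilon\in(0,1]$ and $j\in[5]$, there is a set $S\subset C$ of size $O(\epsilon^{-\kappa_j})$ such that*
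$$\max_{c\in S}\{g(c)+\sigma^\top c\}\ge\max_{c\in C}\{g(c)+\sigma^\top c\}-\epsilon\tag{5}$$
*for all $\sigma\in B_1$ and all functions $g=\rho(V(\cdot))/\theta$ with $(\rho,\theta)\in\mathcal R_j$.*

*Proof of Theorem 3.1.* Let $f=\rho(\varphi(\cdot,\mathbf X))/\theta$, and let $c_0$ minimize $f-g$ over $C$.

In case (i), $f$ is concave and $1$-Lipschitz. Hence some $\sigma\in B_1$ satisfies
$$f(c)\le f(c_0)-\sigma^\top(c-c_0)\tag{6}$$
on $C$. By (5), some $c\in S$ has $g(c)\ge g(c_0)-\sigma^\top(c-c_0)-\epsilon$. Subtracting gives $(f-g)(c)\le(f-g)(c_0)+\epsilon$, as required.

In case (ii), apply Proposition 4.1 to each face of $C$ and take the union of the resulting sets. Let $C'$ be the face that contains $c_0$ in its relative interior. Then (6) holds on $C'$ for some $\sigma$ parallel to $C'$. Since $c_0$ minimizes $f-g$, we also have $g(c)\le g(c_0)-\sigma^\top(c-c_0)$ on $C'$. Take $c=c_0+t\sigma$ with $t>0$ small. As $g$ is $1$-Lipschitz, we get $\|\sigma\|\le1$. The argument for (i) now applies on $C'$. □

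The remainder of this section proves Proposition 4.1. For $j=5$, an $\epsilon/2$-net of $C$ suffices, because $g(c)+\sigma^\top c$ is $2$-Lipschitz.

For the other cases, extend $V$ to $\mathbb R^k$ by (3), separately for each $\omega$. The supremum may be restricted to a countable dense set, so the extension is measurable. The functions $g$ are now concave and $1$-Lipschitz on $\mathbb R^k$. Define
$$p(c)=3\operatorname{dist}(c,C),\qquad u_{g,\sigma}(c)=p(c)-g(c)-\sigma^\top c.$$
If $\pi$ denotes the projection onto $C$, then $u_{g,\sigma}(\pi(c))\le u_{g,\sigma}(c)-\operatorname{dist}(c,C)$. Thus the minimizers of $u_{g,\sigma}$ lie in $C$, and every point whose value is within $\epsilon$ of the minimum lies in $B_2$.

It is enough to find a set $S\subset\mathbb R^k$ of size $O(\epsilon^{-\kappa_j})$ such that
$$\min_Su_{g,\sigma}\le\min_{\mathbb R^k}u_{g,\sigma}+O(\epsilon)\quad\text{for all }g\text{ and }\sigma.\tag{7}$$
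Indeed, $\pi(S)$ then satisfies (5) with error $O(\epsilon)$, and we can rescale $\epsilon$. Below we write $g_\alpha=L_\alpha(V(\cdot))$.

### 4.2 A single risk measure, and spectral risk measures

For $j=1$, let $J$ be the proximal map of $m=p-g$, and let $S$ be the image under $J$ of a $\sqrt\epsilon$-net of $B_5$. Apply Lemma 2.1 to a minimizer $c_0\in C$ of $u=u_{g,\sigma}$, with $\lambda=1$ and $\beta=0$. Since $w_0\in B_5$, we obtain (7).

For $j=4$, we have $g=\int g_\alpha\,\mu(d\alpha)$ for the probability measure $\mu(d\alpha)=\nu(d\alpha)/(\alpha\theta(\nu))$. Set
$$n=\lceil\epsilon^{-1/3}\rceil,\qquad m=p-\frac1n\sum_{i\in[n]}g_{i/n}.$$
Let $S$ be the image of an $n^{-2}$-net of $B_5$ under the proximal map $J$ of $m$. This set does not depend on $\nu$, and its size is $O(\epsilon^{-2k/3})$.

Put $\mu_i=\mu\big((\frac{i-1}n,\frac in]\big)$ and $\tilde g=\sum_i\mu_ig_{i/n}$. Quantiles of $V(c)$ are $1$-Lipschitz in $c$, so by (1) the function $g_\alpha-g_{\alpha'}$ is $|\alpha-\alpha'|$-Lipschitz. Hence $g-\tilde g$ is $1/n$-Lipschitz. A minimizer $c_0\in C$ of $u_{g,\sigma}$ therefore also minimizes $u_{\tilde g,\sigma}+\|\cdot-c_0\|/n$. Moreover,
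$$nm(c)-u_{\tilde g,\sigma}(c)=(n-1)p(c)-\sum_i(1-\mu_i)g_{i/n}(c)+\sigma^\top c$$
is convex. Lemma 2.1, with $\lambda=n$ and $\beta=1/n$, gives a point $c\in S$ with $\|c-c_0\|\le n^{-2}$ and $u_{\tilde g,\sigma}(c)\le u_{\tilde g,\sigma}(c_0)+2n^{-3}$. Consequently $u_{g,\sigma}(c)\le u_{g,\sigma}(c_0)+3n^{-3}$, which proves (7).

### 4.3 Dominance with a tolerance on expected shortfalls

Let $j=2$, so that the functions $g$ are the $g_\alpha$. We may assume $\alpha<1$, since (5) extends to $\alpha=1$ by continuity. Consider the convex function
$$G(c,\eta)=\mathbb E[\eta-V(c)]_++p(c)$$
on $\mathbb R^{k+1}$, with $H$ and $e$ as in Lemma 2.2. For $s=(\sigma,\alpha)\in B_1\times(0,1)$, identity (1) gives
$$\bar e(c,s):=\min_\eta e((c,\eta),s)=u_{g_\alpha,\sigma}(c)-\min u_{g_\alpha,\sigma}.$$

Let $K_s=\{z:e(z,s)\le\epsilon\}$. Its projection $P_s$ onto the $c$-coordinates lies in $B_2$. Since $0<\alpha<1$, we have $G(c,\eta)-\alpha\eta\to\infty$ as $|\eta|\to\infty$, uniformly for $c\in B_2$. Thus $K_s$ is nonempty and compact. Let $\ell_s>0$ be the greatest length of a segment in $K_s$ parallel to the $\eta$-axis. Then
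$$\operatorname{vol}K_s\le\ell_s\operatorname{vol}P_s.\tag{8}$$
Finally, let $J$ be the proximal map of $m=p-\mathbb EV(\cdot)$, and define
$$A_s=\{w\in B_8:\bar e(J(w),s)\le8\epsilon\},\qquad a_s=\operatorname{vol}A_s.$$

**Lemma 4.1** *We have $a_s\ge\operatorname{vol}P_s$, and $A_s$ contains a closed ball of radius $\min(\ell_s/4,\sqrt\epsilon)$.*

*Proof.* The set $J^{-1}(P_s)$ is contained in $A_s$, and $J$ maps it onto $P_s$. A $1$-Lipschitz map does not increase volume, so the first claim holds.

For the second claim, let $t=\min(\ell_s/2,2\sqrt\epsilon)$, and choose a segment $\{c_1\}\times[\eta_1-t,\eta_1+t]$ in $K_s$. Put $D=\eta_1-V(c_1)$. We have $[D+t]_++[D-t]_+-2[D]_+=[t-|D|]_+$. Since $0\le e(\cdot,s)\le\epsilon$ on the segment, taking the second difference of $e(\cdot,s)$ along it yields
$$\mathbb E[t-|D|]_+\le2\epsilon.\tag{9}$$
Let $Q$ be the indicator of $\{D\ge0\}$, and define
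$$u(c)=\mathbb E\big(Q(\eta_1-V(c))\big)+p(c)+H(s)-\sigma^\top c-\alpha\eta_1.$$
This function is convex. So is $m-u$, which differs from $-\mathbb E((1-Q)V(c))$ by an affine function.

Suppose that $\|c-c_1\|\le t$. Then $D'=\eta_1-V(c)$ satisfies $|D'-D|\le t$. Considering the two values of $Q$ separately, we find that $0\le[D']_+-QD'\le[t-|D|]_+$. By (9),
$$u(c)\le e((c,\eta_1),s)\le u(c)+2\epsilon\qquad\text{whenever }\|c-c_1\|\le t.\tag{10}$$
In particular, $u\ge-2\epsilon$ on this ball, and $u(c_1)\le\epsilon$.

Let $c_0$ minimize $u+(8\epsilon/t)\|\cdot-c_1\|$ over the ball. Then $u(c_0)\le\epsilon$ and $\|c_0-c_1\|\le3t/8$, so $c_0$ is a local minimizer. Apply Lemma 2.1 with $\lambda=1$ and $\beta=8\epsilon/t$. For $\|w-w_0\|\le t/2$ we obtain $\|J(w)-c_1\|\le t$ and
$$u(J(w))\le\epsilon+4\epsilon+t^2/4\le6\epsilon.$$
By (10), $\bar e(J(w),s)\le8\epsilon$. Also $\|w\|\le\|c_1\|+t+4\le8$. Hence $A_s$ contains the ball of radius $t/2$ about $w_0$. □

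Let $\mathcal N_1$ be a $\sqrt\epsilon$-net of $B_8$. If $\ell_s\ge4\sqrt\epsilon$, then $\mathcal N_1$ meets $A_s$ by Lemma 4.1. Call $s$ *short* if $\ell_s<4\sqrt\epsilon$. For short $s$ the lemma gives $\ell_s=O(a_s^{1/k})$, and so by (8)
$$\operatorname{vol}K_s=O\big(a_s^{1+1/k}\big).$$
Lemma 2.2 then provides a set $U_s$ that satisfies (4) and
$$\epsilon^{k+1}a_s^{-1-1/k}=O(\operatorname{vol}U_s).\tag{11}$$
The function $G$ is $4$-Lipschitz in $c$, and it is nondecreasing and $1$-Lipschitz in $\eta$. Hence $H$ is infinite outside $B_4\times[0,1]$, and all the sets $U_s$ lie in this cylinder.

As $a_s\le\operatorname{vol}B_8$, the volumes of the $U_s$ are bounded away from zero. We can therefore choose finitely many short points $s_i$ whose sets $U_{s_i}$ form a maximal pairwise disjoint family. Summing (11) gives
$$\sum_ia_{s_i}^{-1-1/k}=O(\epsilon^{-k-1}).$$
By Lemma 2.3 with $\beta=1+1/k$, some set $\mathcal N_2$ of size $O(\epsilon^{-k(k+1)/(2k+1)})$ meets every $A_{s_i}$.

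Now let $s$ be any short point. By maximality, $U_s$ shares a point $s'$ with some $U_{s_i}$. Choose $w\in\mathcal N_2\cap A_{s_i}$, and choose $z=(J(w),\eta)$ with $e(z,s_i)\le8\epsilon$. Two applications of (4) give
$$\bar e(J(w),s)\le e(z,s)\le2e(z,s')+\epsilon\le3e(z,s_i)+2\epsilon\le26\epsilon.$$
Thus $S=J(\mathcal N_1\cup\mathcal N_2)$ satisfies (7). Since $k/2<\kappa_2$, it has the required size.

### 4.4 Dominance up to a shift

Let $j=3$. On $C$, the functions $\operatorname{CVaR}_\alpha(V(\cdot))$ are bounded by $1$ and are $1$-Lipschitz. By the Arzelà–Ascoli theorem, finitely many of them approximate all the others to within $\epsilon$ on $C$. Such an approximation adds at most $2\epsilon$ to the error in (5). We may therefore restrict $\alpha$ to a finite set.

Apply Lemma 2.2 on $\mathbb R^k$ to $G_\alpha=p-\operatorname{CVaR}_\alpha(V(\cdot))$ at each $\sigma\in B_1$. Denote the resulting objects by $H_\alpha$, $e_\alpha$, $K_{\alpha,\sigma}\subset B_2$ and $U_{\alpha,\sigma}\subset B_4$. Condition (7) asks that $\min_Se_\alpha(\cdot,\sigma)=O(\epsilon)$. Define
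$$\hat U_{\alpha,\sigma}=\{(\sigma',h):\sigma'\in U_{\alpha,\sigma},\ |h-H_\alpha(\sigma')|\le\epsilon\}.$$
This set has volume $2\epsilon\operatorname{vol}U_{\alpha,\sigma}$, so $\epsilon^{k+1}/\operatorname{vol}K_{\alpha,\sigma}=O(\operatorname{vol}\hat U_{\alpha,\sigma})$.

These sets are uniformly bounded. To see this, take $c_0\in C$ with $e_\alpha(c_0,\sigma)=0$. For $\sigma'\in U_{\alpha,\sigma}$, (4) gives $0\le e_\alpha(c_0,\sigma')\le1/2$, and hence $|H_\alpha(\sigma')|\le6$. Thus $\hat U_{\alpha,\sigma}\subset B_4\times[-7,7]$.

Process the levels $\alpha$ in increasing order. At each level, select sets $\hat U_{\alpha,\sigma}$ disjoint from all those already selected, for as long as this is possible. The volume bound shows that the procedure ends, and that the selected pairs $(\alpha_i,\sigma_i)$ satisfy
$$\sum_i(\operatorname{vol}K_{\alpha_i,\sigma_i})^{-1}=O(\epsilon^{-k-1}).$$
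By Lemma 2.3 with $\beta=1$, some set $S$ of size $O(\epsilon^{-(k+1)/2})$ meets every $K_{\alpha_i,\sigma_i}$.

Each $\hat U_{\alpha,\sigma}$ shares a point $(\sigma',h)$ with a selected set that has $\alpha_i\le\alpha$. Then $H_\alpha(\sigma')\le H_{\alpha_i}(\sigma')+2\epsilon$, and $G_\alpha\le G_{\alpha_i}$ because CVaR is monotone in its level. For $c\in S\cap K_{\alpha_i,\sigma_i}$, (4) now gives
$$e_\alpha(c,\sigma')\le e_{\alpha_i}(c,\sigma')+2\epsilon\le4\epsilon,\qquad e_\alpha(c,\sigma)\le9\epsilon.$$
This completes the proof of Proposition 4.1. □

## 5. Lower Bounds

### 5.1 Peaks

Throughout this section $\Omega$ is finite. Each scenario $\omega$ carries an affine function $V_\omega(t)$ of $t\in\mathbb R^k$, whose coefficients are $O(1)$. We write $V(t)$ for the resulting random variable.

We call $t^*\in[0,2]^k$ a *$\tau$-peak* for $(\rho,\theta)$ if some convex combination $A$ of the functions $V_\omega$ satisfies
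$$\rho(V(t^*))=A(t^*),\qquad\rho(V(t))\le A(t)-\theta\tau\|t-t^*\|_\infty\quad\text{for all }t.\tag{12}$$
Evaluating at a point with $\|t-t^*\|_\infty=1$ shows that $\theta\tau=O(1)$.

**Lemma 5.1** *Let $C$ and $\varphi$ be as in Theorem 3.2. Let $\mathcal T$ be a set of points at pairwise $\ell_\infty$-distance at least $\delta\in(0,1]$, each of which is a $\tau$-peak for some member of $\mathcal R_j$. There are a constant $\Lambda$, depending only on $C$, and a benchmark $\mathbf Y:\Omega\to[-1,1]^d$ with the following property.*

*If $S\subset C$ and $|S|<|\mathcal T|$, then one of these members $(\rho,\theta)$ and some $\mathbf X:\Omega\to[-1,1]^d$ satisfy $\Delta_\rho(\cdot,\mathbf X)\ge0$ on $S$ and $\min_C\Delta_\rho(\cdot,\mathbf X)\le-\theta\tau\delta/(2\Lambda)$. If $\rho=\operatorname{CVaR}_\alpha$ and some event has probability $\alpha$, we can also require $c^\top\mathbf X\succeq_{(2)}c^\top\mathbf Y$ on $S$.*

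*Proof.* Fix an affine map $\chi:\mathbb R^d\to\mathbb R^k$ with $\chi(C)\supset[0,2]^k$, and let $e_1,\dots,e_d$ be the unit vectors. For an affine function $A$ on $\mathbb R^k$, define $y(A)\in\mathbb R^d$ by $y_i(A)=A(\chi(e_i))/\Lambda$. Then $c^\top y(A)=A(\chi(c))/\Lambda$ on the simplex. All the affine functions used below have coefficients $O(1)$, so we can choose $\Lambda$ to place their images in $[-1,1]^d$. Set $\mathbf Y(\omega)=y(V_\omega)$.

The open $\ell_\infty$-balls of radius $\delta/2$ about the points of $\mathcal T$ are disjoint. One of them, with center $t^*$, therefore misses $\chi(S)$. With $A$ as in (12), let $x=y(A-\theta\tau\delta/2)$. Then $c^\top x\ge\rho(c^\top\mathbf Y)$ for $c\in S$. When $\chi(c)=t^*$, we have $c^\top x=\rho(c^\top\mathbf Y)-\theta\tau\delta/(2\Lambda)$. So the constant outcome $\mathbf X=x$ proves the first claim.

For the second claim, let $\mathbf X=x$ on an event of probability $\alpha$, and let $\mathbf X=(1,\dots,1)$ elsewhere. Then $\operatorname{CVaR}_\beta(c^\top\mathbf X)=c^\top x$ for all $\beta\le\alpha$, so the first claim remains valid. Let $c\in S$. For $\beta\le\alpha$ we have $c^\top x\ge\operatorname{CVaR}_\alpha(c^\top\mathbf Y)\ge\operatorname{CVaR}_\beta(c^\top\mathbf Y)$. For $\beta>\alpha$ we have
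$$L_\beta(c^\top\mathbf X)=\alpha c^\top x+\beta-\alpha\ge L_\alpha(c^\top\mathbf Y)+\beta-\alpha\ge L_\beta(c^\top\mathbf Y).$$
Dominance follows from (2). □

We produce peaks from ties between scenarios.

**Lemma 5.2** *Let $\eta$ be a value of $V(t^*)$. Let $Q$ equal $1$, $1/2$ or $0$ according as $V(t^*)$ is below, equal to, or above $\eta$. Put $\alpha=\mathbb EQ$ and $A(t)=\mathbb E(QV(t))/\alpha$. Then $\operatorname{CVaR}_\alpha(V(t^*))=A(t^*)$. If two scenarios $\omega,\omega'$ have the same probability $q$ and both take the value $\eta$ at $t^*$, then*
$$\operatorname{CVaR}_\alpha(V(t))\le A(t)-\frac q{2\alpha}\,|V_\omega(t)-V_{\omega'}(t)|\quad\text{for all }t.$$

*Proof.* At $t^*$, the variable $Q$ attains the minimum in (1). For a general $t$, change $Q$ to $1$ on whichever of $\omega,\omega'$ has the smaller value at $t$, and to $0$ on the other. The result is still feasible in (1), which gives the inequality. □

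If every scenario is split into two equally likely copies, each level $\alpha$ produced by this lemma becomes the probability of an event. The splitting changes no distribution, and we perform it before applying Lemma 5.1.

### 5.2 The five benchmarks

Each construction has an integer parameter $r\ge2$. Scenarios are equally likely unless stated otherwise, and $n$ denotes their number before splitting.

**A single risk measure ($j=1$).** Take the $n=2kr$ functions $\pm(t_i-a/r)$, for $i\in[k]$ and $a\in\{0,\dots,r-1\}$. Let $\mathcal T=\{0,\frac1r,\dots,\frac{r-1}r\}^k$. For $t^*\in\mathcal T$, apply Lemma 5.2 with $\eta=0$. Symmetry gives $\alpha=1/2$. The tied pairs $\pm(t_i-t_i^*)$ show that $t^*$ is a $2/n$-peak for $(\operatorname{CVaR}_{1/2},1)$. With $\delta=1/r$ we have
$$|\mathcal T|=r^k,\qquad\tau\delta\asymp r^{-2}.$$

**Expected shortfalls ($j=2$).** Let $M=r^k$ and $\lambda_i=1+r^{-i}$. Take the $n=(k+1)(4M+1)$ functions
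$$\frac aM\quad\text{and}\quad\frac{t_i+a/M}{\lambda_i},\qquad i\in[k],\ a\in\mathbb Z,\ |a|\le2M.$$
Let $\mathcal T$ consist of the points of $[0,1)^k$ with coordinates
$$t_i^*=\frac{\lambda_ia_0-a_i}M,\qquad a_0\in\{0,\dots,M-1\},\ a_i\in\mathbb Z.$$
For each $a_0$ there are exactly $M$ choices of each $a_i$, and they all satisfy $|a_i|\le2M$.

We claim that distinct tuples $(a_0,\dots,a_k)$ give points at distance at least $\delta=1/(rM)$. This is clear if they have the same $a_0$. Otherwise their values of $a_0$ differ by an integer $b$ with $0<|b|<r^k$. Let $i\in[k]$ be the least index such that $r^i$ does not divide $b$. Then $\lambda_ib=b+b/r^i$ is at distance at least $1/r$ from every integer, which proves the claim.

At $t^*\in\mathcal T$, the constant function $a_0/M$ is tied with $(t_i+a_i/M)/\lambda_i$ for every $i\in[k]$. Their difference at $t$ is $(t_i-t_i^*)/\lambda_i$, and $\lambda_i\le2$. By Lemma 5.2, $t^*$ is a $1/(4n)$-peak for some $(\operatorname{CVaR}_\alpha,1/\alpha)$. Hence
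$$|\mathcal T|=r^{k(k+1)},\qquad\tau\delta\asymp r^{-(2k+1)}.$$

**Shifts ($j=3$).** Let $M=r^{k-1}$, $\delta=r^{-k-1}$ and $h=(k+1)\delta/M$. List the points of the grid $\delta\{0,\dots,r^2-1\}^k\subset[0,1/M)^k$ as $x_1,\dots,x_{r^{2k}}$, in such a way that consecutive points are at Euclidean distance $\delta$. *Layer* $l$ consists of the functions
$$V_{l,y}(t)=\|y-t\|^2-\|t\|^2+lh,\qquad y\in x_l+\{0,\tfrac1M,\dots,1\}^k.$$
They are affine, and their coefficients are $O(1)$ because $lh\le k+1$. Give each scenario in layer $l$ a probability $q_l$ proportional to $(1+(M+1)^k)^l$. Then the layers before $l$ have total probability less than $q_l$.

The points $y$ of a layer are the corners of $M^k$ cubes of side $1/M$. Let $\mathcal T$ be the set of centers of these cubes, over all layers. The centers are distinct points of a translate of $\delta\mathbb Z^k$, and they lie in $[0,2]^k$.

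Fix a center $t^*$ of layer $l$. Its $2^k$ adjacent corners are at distance $\varrho=\sqrt k/(2M)$ from it, so their functions take a common value $\eta$ at $t^*$. The other functions of layer $l$ are larger there. The points of a later layer $l'$ are those of layer $l$, translated by a vector of length at most $(l'-l)\delta$. Their squared distances from $t^*$ are thus at least $\varrho^2-2\varrho(l'-l)\delta$. Since $h>2\varrho\delta$, all functions of later layers also exceed $\eta$ at $t^*$.

The level in Lemma 5.2 therefore satisfies $\alpha\le(2^k+1)q_l$. If two adjacent corners differ only in coordinate $i$, their functions differ by $\pm2(t_i-t_i^*)/M$. So $t^*$ is a $\tau$-peak for $(\operatorname{CVaR}_\alpha,1)$, with $\tau=1/((2^k+1)M)$. Hence
$$|\mathcal T|=r^{k(k+1)},\qquad\tau\delta\asymp r^{-2k}.$$

**Spectral risk measures ($j=4$).** Let $\lambda=1+1/r$. Take the $n=(k+1)(2r+1)$ functions $a/r$ and $(t_i+a/r)/\lambda$, for $i\in[k]$ and integers $|a|\le r$. Let $\mathcal T=r^{-2}\{0,\dots,r^2-1\}^k$ and $\delta=r^{-2}$.

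Fix $t^*\in\mathcal T$ and $i\in[k]$. Write $t_i^*=(b_1r+b_0)/r^2$ with integers $0\le b_0,b_1<r$. The functions $b_0/r$ and $(t_i+(b_0-b_1)/r)/\lambda$ are tied at $t^*$. Lemma 5.2 provides $\alpha_i$ and $A_i$ such that
$$\operatorname{CVaR}_{\alpha_i}(V(t))\le A_i(t)-\frac{|t_i-t_i^*|}{4n\alpha_i},$$
with equality at $t^*$. Average these inequalities with weights $\alpha_i/\bar\alpha$, where $\bar\alpha=\sum_i\alpha_i$. The resulting spectral functional has $\theta(\nu)=k/\bar\alpha$, and $t^*$ is a $1/(4kn)$-peak for it. Hence
$$|\mathcal T|=r^{2k},\qquad\tau\delta\asymp r^{-3}.$$

**All coherent risk measures ($j=5$).** Take $V_0=0$, $V_i=2i+t_i$ for $i\in[k]$, and $V_{k+1}=2k+2$. At any $t^*\in[0,1]^k$ these values are in increasing order. Let $\xi_i=(2i+t_i^*)/(2k+2)$. Define a vector $v^{(i)}$, indexed by $0,\dots,k+1$, to have entries $\xi_i-1$, $1$ and $-\xi_i$ in positions $0$, $i$ and $k+1$, and zeros elsewhere. Its entries lie in $[-1,1]$ and sum to zero, and
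$$\sum_lv_l^{(i)}V_l(t)=t_i-t_i^*.$$

Fix a probability vector $\psi_0>\dots>\psi_{k+1}>0$. For some $\tau>0$ depending only on $k$, all the vectors $\psi'=\psi\pm\tau v^{(i)}$ are decreasing probability vectors. Applying the weights $\psi'$ to the increasingly ordered realizations of a random variable defines a finite convex combination of CVaR functionals. By the rearrangement inequality, its value at $V(t)$ is at most $\sum_l\psi'_lV_l(t)$, with equality at $t^*$.

Let $\rho$ be the minimum of these $2k$ functionals. Then (12) holds with $\theta=1$ and $A=\sum_l\psi_lV_l$. Taking $\mathcal T=\{0,\frac1r,\dots,\frac{r-1}r\}^k$ and $\delta=1/r$ gives
$$|\mathcal T|=r^k,\qquad\tau\delta\asymp r^{-1}.$$

*Proof of Theorem 3.2.* In each construction we have $|\mathcal T|=r^\gamma$ and $\tau\delta/(2\Lambda)\ge b'r^{-\gamma/\kappa_j}$, where $\gamma>0$ and $b'>0$ do not depend on $r$. For small $\epsilon$, choose the largest integer $r\ge2$ with $b'r^{-\gamma/\kappa_j}>\epsilon$. Then
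$$|\mathcal T|\ge2^{-\gamma}(r+1)^\gamma\ge2^{-\gamma}(b'/\epsilon)^{\kappa_j},$$
and Lemma 5.1 gives the result. □

## 6. Conclusions

We extended the finite representation theorem for scalarization-based preferences, up to a tolerance, to arbitrary probability spaces, compact convex scalarization sets and coherent risk measures. The extension applies to bounded scalarized outcomes that are concave and Lipschitz in the scalarization vector. For each family in Table 1 we determined the worst-case size of a test set up to a factor independent of the tolerance. In particular, SSD with a tolerance on expected shortfalls needs polynomially fewer vectors than the classical approximation theorem provides. Two questions remain open: how the constants depend on $k$, and how efficiently test sets of optimal size can be computed.
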